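# A randomized PTAS for the chance-constrained multiple knapsack problem with normal item sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items with known profits and independent, normally distributed sizes of nonnegative mean are to be packed into knapsacks, each with its own capacity and reliability level. The number of knapsacks is part of the input. We give an approximation scheme that runs in expected polynomial time and meets every chance constraint exactly. It requires the reliability levels to exceed 1/2 and their normal quantiles to lie within a constant factor of each other. This covers any common level above 1/2, as well as individual levels bounded away from 1/2 and 1. For a common level below 1/2 the problem is APX-hard.

*Keywords:* Stochastic knapsack; Multiple knapsack; Chance constraint; Approximation schemes

## 1. Introduction

We study a stochastic version of the multiple knapsack problem. There are $n$ items and $m$ knapsacks. Item $i$ has a profit $p_i\ge0$ and a normal size $X_i$ with mean $a_i\ge0$ and variance $v_i\ge0$, and the sizes are independent. Knapsack $j$ has a capacity $B_j>0$ and a reliability level $\rho_j<1$. We seek disjoint item sets $S_1,\dots,S_m$ of maximum total profit such that

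$$\Pr\Big(\sum_{i\in S_j}X_i\le B_j\Big)\ge\rho_j\qquad(j=1,\dots,m).\tag{1.1}$$

We call this the *chance-constrained multiple knapsack problem*. A cloud provider faces it when choosing which jobs to admit to machines that differ in capacity and in promised service level. The quantiles $z_j=\Phi^{-1}(\rho_j)$ of the standard normal distribution are treated as input, and $p_i,a_i,v_i,B_j,z_j^2$ are assumed rational.

Goyal and Ravi [8] gave a polynomial time approximation scheme (PTAS) for one knapsack whose reliability level is bounded away from $1/2$ and $1$. We obtain a scheme for any number of knapsacks under the same hypothesis on each level. More generally, it suffices that

$$0<\max_j z_j\le\kappa\min_j z_j\tag{1.2}$$

for a fixed integer $\kappa$. For example, $\kappa=5$ allows all levels between $0.9$ and $1-10^{-9}$. Capacities are arbitrary. The algorithm always returns a feasible, near-optimal packing, and its expected running time is polynomial (Theorem 4.5). For a common level below $1/2$ there is no PTAS unless P = NP (Proposition 2.2).

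The scheme in [8] reduces the problem to two-dimensional knapsack. That route does not extend to many knapsacks, because two-dimensional vector packing has no asymptotic PTAS unless P = NP [17,20]. We instead represent both items and knapsacks as lines and partition these lines into convex chains. A request for an item or knapsack is then, with few exceptions, of one of two sorts. Requests of the first sort interact only in clusters of constant size, which a linear program can describe exactly. Requests of the second sort generate so few Hall conditions that a random sample nearly satisfies all of them.

Chance-constrained packing was studied by Kleinberg, Rabani and Tardos [12] and by Goel and Indyk [7]. The later schemes of Li and Yuan [13], De [4], and Shabtai, Raz and Shavitt [18] relax the capacity, the reliability level, or both. For bin packing with normal sizes and exact constraints, Breitgand and Epstein [1] and Cohen et al. [3] give 2-approximations. Pathiranage and Neumann [15] apply evolutionary algorithms to our problem with a common reliability level. The best earlier guarantee we know for it is $1-1/e-\epsilon$, obtained by using [8] inside the separable assignment algorithm of Fleischer et al. [6].

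For deterministic sizes, Chekuri and Khanna [2] gave a PTAS and Jansen [11] a faster one. Fairstein, Kulik and Shachnai [5] round a configuration LP by sampling. These methods use the total order on item sizes, which is missing here.

Several of our tools are borrowed. Linearizing the square root is standard [9,14]. Guessing profitable items and rounding an LP vertex follow [8]. Giving up a few knapsacks to create room follows [2], and deleting a cheap residue class is the shifting technique of [10]. Our local constraints are of the Sherali–Adams type [19]. The main new ingredient is the rounding procedure of Section 3.

## 2. Parametric formulation

Write $a(S)$, $v(S)$ and $p(S)$ for sums over an item set $S$. The total size of $S$ is normal, so $S$ satisfies the chance constraint of knapsack $j$ exactly when

$$g_j(S):=a(S)+z_j\sqrt{v(S)}\le B_j.\tag{2.1}$$

We then say that $S$ *fits* $j$. Except in Proposition 2.2, we assume (1.2) and make three normalizations.

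First, we delete items of zero profit and set aside items with $a_i=v_i=0$, which can be added at the end. Second, we rescale the variances and quantiles so that $1\le z_j\le\kappa$.

Third, we arrange that every set that fits satisfies (2.1) strictly. Let $D$ be a common denominator of all $a_i$, $B_j$ and $z_j^2v_i$. If $S$ does not fit $j$, then either $a(S)\ge B_j+1/D$, or $a(S)\le B_j$ and $z_j^2v(S)\ge(B_j-a(S))^2+1/D^2$. In both cases $g_j(S)-B_j\ge1/(D^2(2B_j+1))$. So we may raise $B_j$ by half this amount without changing which sets fit.

**Lemma 2.1.** *Let $A,V\ge0$. If*

$$A+\lambda V+\frac{z_j^2}{4\lambda}-B_j\le0\tag{2.2}$$

*for some $\lambda>0$, then $A+z_j\sqrt V\le B_j$. Conversely, if $A+z_j\sqrt V<B_j$, then (2.2) holds for $\lambda=z_j^2/(2(B_j-A))$, and this value is at least $1/(2B_j)$.*

**Proof.** The first claim follows from $z_j\sqrt V\le\lambda V+z_j^2/(4\lambda)$. For the stated $\lambda$, each of $\lambda V$ and $z_j^2/(4\lambda)$ is at most $(B_j-A)/2$. The lower bound on $\lambda$ uses $z_j\ge1$. ∎

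We call items and knapsacks the two *kinds* of *resources*, and give them the costs

$$f_i(\lambda)=a_i+\lambda v_i,\qquad f_j(\lambda)=\frac{z_j^2}{4\lambda}-B_j .$$

A set fits a knapsack if, for some $\lambda$, the costs of its items and of the knapsack sum to at most zero. This stays true when a resource is replaced by one of the same kind that costs no more at that $\lambda$.

*Integrality gap example.* The usual configuration LP chooses for each knapsack a distribution over sets that fit, using each item at most once in expectation. Its gap does not vanish even for many identical knapsacks.

Let $\ell$ be even and take $3\ell/2$ knapsacks with $B=4\ell$ and $z=1$. For $s=1,\dots,\ell$, take a group of three unit-profit items with mean $(B-s)/2$ and variance $s^2/2$. No three items fit together. A pair from groups $s$ and $s'$ has load

$$B-\frac{s+s'}2+\sqrt{\frac{s^2+s'^2}2},$$

so it fits exactly when $s=s'$. The LP gives weight $1/2$ to every such pair and earns $3\ell$. An integral solution has at most $\ell$ pairs and earns at most $5\ell/2$.

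The next proposition shows that the reliability levels must be restricted. Its encoding is the one used by Woeginger [20].

**Proposition 2.2.** *Fix $z<0$ with $z^2$ rational. With unit profits and identical knapsacks of reliability level $\Phi(z)$, the problem is NP-hard to approximate within some constant factor less than 1.*

**Proof.** By rescaling variances we may take $z=-1$. Consider three-dimensional matching on three sets, each indexed by $1,\dots,\ell$. For some $\epsilon_0>0$ it is NP-hard to distinguish instances with a perfect matching from those with no matching larger than $(1-\epsilon_0)\ell$ [16].

Let $D=32\ell$. Give the elements of the three sets the numbers $s_1D+1$, $s_2D^2+2$ and $s_3D^3+4$, where $s_1,s_2,s_3$ are their indices. Give each triple $(s_1,s_2,s_3)$ the number $D^4-s_3D^3-s_2D^2-s_1D+8$. Four of these numbers sum to $D^4+15$ exactly when they represent a triple and its elements. Indeed, their residues modulo $D$ must be $1,2,4,8$, and the indices must then agree.

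For each number create an item whose variance $v_i$ is that number divided by $D^4+15$, and whose mean is $1+v_i/2$. Take $\ell$ knapsacks of capacity $7/2$. Then

$$a(S)-\sqrt{v(S)}=|S|-\tfrac12+\tfrac12\big(\sqrt{v(S)}-1\big)^2 .$$

So a knapsack holds at most four items, and four items fit exactly when $v(S)=1$. The optimum is $4\ell$ in the first case and at most $(4-\epsilon_0)\ell$ in the second. ∎

## 3. Rounding a locally consistent solution

Every cost has the form $f_r=e_r+d_ru$, where $u=\lambda$ for items and $u=1/\lambda$ for knapsacks. A *chain* is a set of resources of one kind whose points $(d_r,e_r)$ have distinct first coordinates and, in that order, are joined by segments of strictly increasing slope. A largest chain in a given set can be found by dynamic programming over pairs of consecutive points.

A *sublevel set* of a set $C$ of resources of one kind is a set $\{r\in C:f_r(\lambda)\le h\}$ with $\lambda>0$. A *run* is a set of consecutive members of a chain.

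**Lemma 3.1.** *Every sublevel set of a chain is a run, and the position of the first cheapest member of a chain is monotone in $\lambda$. Every nonempty set of resources of one kind contains a chain with the same minimum cost at every $\lambda$.*

**Proof.** If consecutive members are joined by a segment of slope $s$, their cost difference has the sign of $s+u$. The slopes increase along the chain, which gives the first two claims. For the last, take one resource for each vertex of the lower convex hull of the points. ∎

The *greedy partition* of a set of resources is obtained by repeatedly removing a largest chain. Consider the greedy partition of a set of at most $N$ resources, and let $K'\ge1$. Call a chain of the partition *long* if it has at least $N/K'$ members. Let $Z_1$ and $Z_2$ be the items and the knapsacks outside the long chains. A *basic set* is either

- a sublevel set of a long chain that has more than $K'$ members, or
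- any sublevel set of $Z_1$ or of $Z_2$.

The next lemma shows that basic sets have few unions.

**Lemma 3.2.** *There are at most $(eK')^{4N/K'}$ distinct unions of basic sets.*

**Proof.** Let $U$ be such a union. Within the long chains, every maximal run of $U$ has more than $K'$ members. So there are at most $N/K'$ maximal runs, and they are determined by the set of their first members and the set of their last members.

For $Z\in\{Z_1,Z_2\}$, let $E\subseteq Z\setminus U$ be a chain with the same minimum cost as $Z\setminus U$. If $Z\subseteq U$, take $E=\emptyset$, with minimum cost $+\infty$. By the greedy rule, $|E|<N/K'$. Moreover,

$$U\cap Z=\Big\{r\in Z:\ f_r(\lambda)<\min_{r'\in E}f_{r'}(\lambda)\text{ for some }\lambda>0\Big\}.$$

To see this, note that a member of $U\cap Z$ lies in a sublevel set of $Z$ contained in $U$. At the corresponding $\lambda$ it is strictly cheaper than every member of $Z\setminus U$. No member of $Z\setminus U$ has this property.

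Thus four sets of size at most $N/K'$ determine $U$. The number of choices for each is at most $K'^{\,N/K'}(1+1/K')^N\le(eK')^{N/K'}$. ∎

Now let $\Gamma$ be a finite family of *configurations*. Each $\gamma\in\Gamma$ has a parameter $\lambda_\gamma>0$ and a nonempty set $R_\gamma$ of at most $k$ resources. We say that configurations are disjoint, or meet a set, when their sets $R_\gamma$ do. A *slot* is a pair $(\gamma,r)$ with $r\in R_\gamma$. A resource $r'$ *serves* this slot if it has the same kind as $r$ and $f_{r'}(\lambda_\gamma)\le f_r(\lambda_\gamma)$.

For $x\in\mathbb R_{\ge0}^\Gamma$, let $x(r)=\sum_{\gamma:\,r\in R_\gamma}x_\gamma$. We call $x$ *$T$-consistent* if the following holds for every set $Q$ of at most $T$ resources: there is a distribution $\pi_Q$ on families of pairwise disjoint configurations meeting $Q$, under which every $\gamma$ that meets $Q$ appears with probability $x_\gamma$.

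Consistency implies $x(r)\le1$. It is preserved when configurations are deleted or the sets $R_\gamma$ are shrunk. For fixed $T$ it is a linear system of polynomial size in $x$ and the $\pi_Q$.

**Lemma 3.3.** *For integers $k\ge1$ and $1/\eta\ge2$ there is a computable integer $T=T(k,\eta)$ with the following property. Let $x$ be $T$-consistent, let $M=\sum_\gamma x_\gamma$, and call $r$ busy if $x(r)\ge\eta$. Given $x$ and the $\pi_Q$, we can sample in expected polynomial time*

- *a family $\mathcal C\subseteq\Gamma$ of sampled configurations and a subfamily $\mathcal K$ of kept ones,*
- *a set $Y$ of busy resources, and*
- *an injective map $\varphi$ that sends each slot of $\mathcal K$ to a resource serving it,*

*such that:*

(a) *$\Pr(\gamma\in\mathcal C)=x_\gamma$ for all $\gamma$, and $\Pr(r\in Y)=x(r)$ for all busy $r$.*

(b) *For each $\Gamma'\subseteq\Gamma$, the variance of $|\mathcal C\cap\Gamma'|$ is at most $T$ times its mean. The busy resources have a fixed partition into sets of size at most $T$ whose intersections with $Y$ are independent.*

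(c) *Every busy resource used by $\varphi$ lies in $Y$. Every other resource used by $\varphi$ belongs to a sampled configuration.*

(d) *$\mathbb E|\mathcal C\setminus\mathcal K|\le5\eta kM$.*

**Proof.** Set $K_0=1$ and $T_s=2K_s^2/\eta^2$, and choose integers $K_{s+1}>K_s$ with

$$\frac{K_{s+1}}{\ln(eK_{s+1})}\ge\frac{8kT_s}{\eta^3}.\tag{3.1}$$

Let $T=T_{1/\eta}$. Assume $M>0$, and give each slot $(\gamma,r)$ the mass $x_\gamma$. The total mass is at most $kM$, so at most $N=kM/\eta$ resources are busy.

*Classifying the slots.* Take the greedy partition of the busy resources, and let $C(r)$ be the chain containing $r$. For busy $r$, the *index* of the slot $(\gamma,r)$ is the larger of $N/|C(r)|$ and the number of members of $C(r)$ that serve the slot.

For some $s<1/\eta$, the slots with index in $(K_s,K_{s+1}]$ have mass at most $\eta kM$. We abandon these slots. Put $K=K_s$ and $K'=K_{s+1}$. Call a slot *rigid* if its index is at most $K$, and *flexible* if its index exceeds $K'$.

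*Forming blocks.* For each resource $r$ that has a rigid slot, let $I_r$ be the smallest closed interval containing $\lambda_\gamma$ for all its rigid slots $(\gamma,r)$. We claim that every $\lambda$ lies in at most $2K^2$ of these intervals.

The resources concerned belong to chains of size at least $N/K$, and there are at most $K$ such chains. Fix one, and let $\mu(\lambda)$ be the position of its first cheapest member. The members serving a rigid slot $(\gamma,r)$ form a run of length at most $K$ that contains both $r$ and position $\mu(\lambda_\gamma)$. Since $\mu$ is monotone, $r$ is fewer than $K$ positions from $\mu(\lambda)$ for every $\lambda\in I_r$. This proves the claim.

Sort the intervals by left endpoint, and make the left endpoint of every $T_s$-th interval a *cut point*. At most $2K^2N/T_s=\eta kM$ intervals contain a cut point. We abandon the rigid slots of the corresponding resources. Since $x(r)\le1$, these slots have mass at most $\eta kM$.

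The cut points divide $(0,\infty)$ into open windows. For a window $b$, let $Q_b$ be the set of resources whose intervals lie inside it, so $|Q_b|\le T_s$. Let $\Gamma_b$ consist of the configurations with a rigid slot at a member of $Q_b$. The families $\Gamma_b$ are disjoint, because $\gamma\in\Gamma_b$ forces $\lambda_\gamma$ to lie in window $b$.

We call each pair $(Q_b,\Gamma_b)$ a *block*. Each remaining configuration, and each remaining busy resource, forms a block by itself.

*Sampling.* We treat the blocks independently. For a window $b$, draw a family from $\pi_{Q_b}$ and put those of its members that lie in $\Gamma_b$ into $\mathcal C$. They are pairwise disjoint, and there are at most $T_s$ of them. A configuration that forms its own block enters $\mathcal C$ with probability $x_\gamma$.

For busy $r$, let $x'(r)$ be the mass of its rigid slots that were not abandoned. These slots all lie in the block of $r$, so at most one is sampled. If one is, put $r$ in $Y_1$. Otherwise put $r$ in $Y_2$ with probability $(x(r)-x'(r))/(1-x'(r))$. Let $Y=Y_1\cup Y_2$.

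Then (a) holds. So does (b), since a sum of independent variables with values in $[0,T]$ has variance at most $T$ times its mean. Note also that $\Pr(r\in Y_2)=x(r)-x'(r)$ is at least the mass of the flexible slots at $r$.

*Serving the slots.* A sampled rigid slot that was not abandoned receives its own resource, which lies in $Y_1$.

A sampled slot $(\gamma,r)$ with $r$ not busy receives $r$, unless another sampled configuration contains $r$. Such a configuration must come from a different block. Given that $\gamma$ is sampled, this happens with probability at most $x(r)<\eta$. So at most $\eta kM$ of these slots fail in expectation.

It remains to serve the flexible slots. For a flexible slot $(\gamma,r)$, let $A(\gamma,r)$ be the set of resources that serve it within $C(r)$ if that chain is long, and within $Z_1\cup Z_2$ otherwise. In the first case $N/|C(r)|\le K'$, so $|A(\gamma,r)|>K'$. In both cases $A(\gamma,r)$ is a basic set containing $r$.

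Compute a maximum matching of the sampled flexible slots to $Y_2$, where $(\gamma,r)$ may use any member of $A(\gamma,r)\cap Y_2$. Let $\mathcal U$ be the family of unions of basic sets, including $\emptyset$. For $U\in\mathcal U$ define

$$\xi_U=\#\{\text{sampled flexible slots }(\gamma,r):r\in U\}-|U\cap Y_2|.$$

By the deficiency form of Hall's theorem, the number of unmatched slots equals $|W|-|U\cap Y_2|$ for some set $W$ of sampled flexible slots, where $U=\bigcup_{(\gamma,r)\in W}A(\gamma,r)$. Since $r\in A(\gamma,r)$, this number is at most $\max_{U\in\mathcal U}\xi_U$.

For fixed $U$ we have $\mathbb E\xi_U\le0$. Also, $\xi_U$ is a sum of independent block contributions $\xi_{U,b}$ with $|\xi_{U,b}|\le kT_s$ and $\sum_b\mathbb E|\xi_{U,b}|\le2kM$. Put $\theta=\eta/(2kT_s)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$\mathbb E\,e^{\theta\xi_U}\le\exp(2\theta^2k^2T_sM).$$

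By Jensen's inequality, Lemma 3.2 and (3.1),

$$\mathbb E\max_{U\in\mathcal U}\xi_U\le\frac{\ln|\mathcal U|}{\theta}+2\theta k^2T_sM\le\frac{8k^2T_sM\ln(eK')}{\eta^2K'}+\eta kM\le2\eta kM.$$

Keep a sampled configuration if all its slots are served. The three sorts of served slots use $Y_1$, the non-busy resources and $Y_2$ respectively, so $\varphi$ is injective and (c) holds. The expected number of unserved slots is at most $(1+1+1+2)\eta kM$, which gives (d). ∎

## 4. LP relaxation and the approximation scheme

Let $1/\epsilon\ge36$ be an integer. Define, in this order,

$$\delta=\frac{\epsilon}{500\kappa^3},\qquad k=\frac1{\delta^2},\qquad\Delta=\frac k\epsilon,\qquad\eta=\frac{\epsilon}{5k^2\Delta^{1/\epsilon}},$$

$$T=T(k,\eta),\qquad N_0=\frac{12T}{\epsilon^3},\qquad J=\frac{4k^3N_0}{\epsilon}.$$

These constants depend only on $\epsilon$ and $\kappa$.

*Guesses.* Order the knapsacks so that $B_1\ge\dots\ge B_m$. We guess a residue class modulo $1/\epsilon$ and call the knapsacks with indices in it *spare*. Every other knapsack $j$ is *leading* if $j\le J$ and *ordinary* if $j>J$.

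For each leading $j$ we guess a set $G_j$ of at most $4N_0/\epsilon$ items, with these sets disjoint. We also guess numbers $\alpha_j,\beta_j$ such that

$$a(G_j)+\alpha_j+z_j\sqrt{v(G_j)+\beta_j}\le B_j.\tag{4.1}$$

Here $\alpha_j\le\sum_ia_i$ is either zero or the smallest positive mean times a nonnegative integer power of $1+\epsilon$. The choices for $\beta_j$ are defined likewise from the variances. There are polynomially many guesses. The items of $G=\bigcup_jG_j$ are removed from the instance. An item is *eligible* for $j$ if $a_i\le\alpha_j/N_0$ and $v_i\le\beta_j/N_0$.

*Types.* For $t>0$, define the weight $w_t(i)=a_i/t+v_i/t^2$. The *scale* of an ordinary knapsack $j$ is the integer power of two $t$ with $t/2<B_j\le t$. Since $z_j\ge1$, every set that fits $j$ has $w_t$-weight at most 1.

A *type* is a triple $\tau=(t,\alpha_\tau,\beta_\tau)$, where $t$ is the scale of some ordinary knapsack and

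$$\frac{\alpha_\tau}{\delta^2t},\ \frac{\beta_\tau}{\delta^2t^2}\in\{1,\dots,k\}.$$

It records the rounded total mean and variance of the small items in a knapsack. An item is *eligible* for $\tau$ if $w_t(i)\le\delta^2$. Put $\alpha_\tau^-=\alpha_\tau-\delta^2t$ and $\beta_\tau^-=\beta_\tau-\delta^2t^2$.

*Configurations.* A configuration $\gamma$ consists of an ordinary knapsack $j$, a set $H_\gamma$ of fewer than $k$ items, and a type $\tau(\gamma)=\tau$ with the same scale $t$ as $j$, subject to

$$a(H_\gamma)+\alpha_\tau^-+z_j\sqrt{v(H_\gamma)+\beta_\tau^-}<B_j.$$

Let $R_\gamma=H_\gamma\cup\{j\}$. Lemma 2.1 gives a rational $\lambda_\gamma\ge1/(2t)$ with

$$\sum_{i\in H_\gamma}f_i(\lambda_\gamma)+\alpha_\tau^-+\lambda_\gamma\beta_\tau^-+f_j(\lambda_\gamma)\le0.\tag{4.2}$$

*The linear program.* A *container* is a leading knapsack or a type. There is a variable $x_\gamma\ge0$ for each configuration, and a variable $y_{ic}\ge0$ for each container $c$ and each item $i$ eligible for it. Write $n_\tau=\sum_{\gamma:\,\tau(\gamma)=\tau}x_\gamma$ for a type, and $n_j=1$ for a leading knapsack. The program is

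$$\begin{aligned}
L=\max\quad&p(G)+\sum_\gamma p(H_\gamma)x_\gamma+\sum_{i,c}p_iy_{ic}\\
\text{s.t.}\quad&x(i)+\sum_cy_{ic}\le1&&\text{for every item }i,\\
&\sum_ia_iy_{ic}\le\alpha_cn_c,\quad\sum_iv_iy_{ic}\le\beta_cn_c&&\text{for every container }c,\\
&x\text{ is }T\text{-consistent.}
\end{aligned}\tag{4.3}$$

It has polynomial size. We first compare its value with the optimal profit OPT.

**Lemma 4.1.** *For some guess, $L\ge(1-3\epsilon)\,\mathrm{OPT}$.*

**Proof.** Let $S_1,\dots,S_m$ be optimal. Choose the residue class whose knapsacks hold the least profit, and discard their contents. This loses at most $\epsilon\,\mathrm{OPT}$.

For an ordinary $j$ of scale $t$, let $H$ consist of the items of $S_j$ with $w_t(i)>\delta^2$, so $|H|<k$. Let $\tau$ be the smallest type of scale $t$ with $\alpha_\tau\ge a(S_j\setminus H)$ and $\beta_\tau\ge v(S_j\setminus H)$. Then $j$, $H$ and $\tau$ form a configuration. Set its variable to 1, and set $y_{i\tau}=1$ for $i\in S_j\setminus H$. The chosen configurations are disjoint, so $x$ is $T$-consistent.

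For a leading $j$, let $G_j$ consist of the $4N_0/\epsilon$ most profitable items of $S_j$, or of all its items if there are fewer. Let $A$ and $V$ be the total mean and variance of the rest. Choose $\alpha_j\in[A/(1+\epsilon),A]$ and $\beta_j\in[V/(1+\epsilon),V]$, so that (4.1) holds.

An ineligible item of $S_j\setminus G_j$ has $a_i>A/(2N_0)$ or $v_i>V/(2N_0)$. There are at most $4N_0$ such items, and their total profit is at most $\epsilon p(S_j)$. Set $y_{ij}=1/(1+\epsilon)$ for the eligible items of $S_j\setminus G_j$. This retains profit at least $(1-2\epsilon)p(S_j)$, and all constraints of (4.3) hold. ∎

Fix a guess with the largest $L$, and an optimal solution of its program. Call a type *common* if $n_\tau\ge N_0$, and *rare* otherwise. Put $P_\tau=\sum_ip_iy_{i\tau}/n_\tau$ for common types and $P_\tau=0$ for rare types. Define

$$\operatorname{val}(\gamma)=p(H_\gamma)+P_{\tau(\gamma)},\qquad\text{so that}\qquad\sum_\gamma x_\gamma\operatorname{val}(\gamma)\le L.$$

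Let $\hat n_\tau=\max\{N_0,\lceil n_\tau\rceil\}$. For an item eligible for $\tau$, define

$$\omega_\tau(i)=\big(a_i/\alpha_\tau,\ v_i/\beta_\tau,\ \min\{1,p_i/P_\tau\}\big)\in[0,1]^3,$$

where the third coordinate is 0 if $P_\tau=0$. A set $S$ *overloads* the type $\tau$ if some coordinate of $\omega_\tau(S)=\sum_{i\in S}\omega_\tau(i)$ exceeds $\hat n_\tau$. It overloads a leading knapsack $j$ if $a(S)>\alpha_j$ or $v(S)>\beta_j$. The rounding algorithm is given in Fig. 1.

---

**Algorithm $\mathcal R$**

1. Give each configuration of positive value the level $\lfloor\log_\Delta\operatorname{val}(\gamma)\rfloor$. Choose the residue class of levels modulo $1/\epsilon$ that contributes least to $\sum_\gamma x_\gamma\operatorname{val}(\gamma)$. Delete its configurations and those of value 0. The configurations between two consecutive levels of this class form a *band*. Remove from each $H_\gamma$ the items with $p_i<\operatorname{val}(\gamma)/\Delta$, leaving $\operatorname{val}(\gamma)$ and $\lambda_\gamma$ unchanged.

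2. Apply Lemma 3.3 independently to each band. Through $\varphi$, each kept configuration $\gamma$ receives a knapsack $j'_\gamma$ and an item set $H'_\gamma$. Among the kept configurations that receive a given knapsack, only the one in the highest band *survives*. For each survivor, put $H'_\gamma$ into $j'_\gamma$.

3. Let $Y$ be the union of the sets $Y$ from Step 2. Using independent coins, send each item $i\notin Y$ to at most one container, choosing $c$ with probability $(1-\epsilon)y_{ic}/\Pr(i\notin Y)$. Empty every overloaded container. Then remove from the containers any item packed in Step 2.

4. Put $G_j$ and the contents of container $j$ into each leading knapsack $j$. Pack the contents of the types as in Lemma 4.4.

**Fig. 1.** Rounding a solution of (4.3).

---

We first bound the loss in Steps 1 and 2. Let $\nu_\tau$ be the number of survivors of type $\tau$. The quantities $n_\tau$, $P_\tau$ and $L_H=\sum_\gamma p(H_\gamma)x_\gamma$ always refer to the solution before Step 1.

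**Lemma 4.2.** *The sets $H'_\gamma$ are disjoint, and Step 2 uses only ordinary knapsacks. It packs expected profit at least $L_H-5\epsilon L$. Moreover,*

$$\mathbb E\sum_\tau P_\tau(\hat n_\tau-\nu_\tau)^+\le6\epsilon L.\tag{4.4}$$

**Proof.** Values within a band differ by a factor of at most $\Delta^{1/\epsilon}$. Values in different bands differ by a factor greater than $\Delta$. After Step 1, every $i\in H_\gamma$ satisfies $\operatorname{val}(\gamma)/\Delta\le p_i\le\operatorname{val}(\gamma)$, so no item occurs in two bands. By Lemma 3.3(c), each band uses only resources that occur in it. This proves the first sentence.

The configurations deleted in Step 1 have $x$-weighted value at most $\epsilon L$. Shrinking $H_\gamma$ costs at most $k\operatorname{val}(\gamma)/\Delta=\epsilon\operatorname{val}(\gamma)$, which is at most $\epsilon L$ in total.

Next consider a band of mass $M$ and largest value $V$, and let $x$ be restricted to it. By parts (a) and (c) of Lemma 3.3, item $i$ is used by $\varphi$ with probability at most $x(i)$. The shortfalls in these probabilities sum to the expected number of item slots of $\mathcal C\setminus\mathcal K$. Each item of the band has profit at most $V$. So the expected profit lost is at most

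$$kV\,\mathbb E|\mathcal C\setminus\mathcal K|\le5\eta k^2VM\le\epsilon\sum_{\gamma\text{ in the band}}x_\gamma\operatorname{val}(\gamma).$$

The same bound holds for the expected sum of $P_{\tau(\gamma)}$ over $\mathcal C\setminus\mathcal K$. Summed over all bands, each of these two losses is at most $\epsilon L$.

A kept configuration $\gamma'$ in this band satisfies $p(H'_{\gamma'})+P_{\tau(\gamma')}\le kV$. A survivor $\gamma$ displaces at most one configuration from each lower band. The sum of $p(H'_{\gamma'})+P_{\tau(\gamma')}$ over the configurations it displaces is therefore at most

$$k\operatorname{val}(\gamma)(\Delta^{-1}+\Delta^{-2}+\cdots)\le2\epsilon\operatorname{val}(\gamma).$$

Since $\gamma$ survives with probability at most $x_\gamma$, the expected total is at most $2\epsilon L$. Adding the four losses gives the profit bound.

For (4.4) only common types matter. Let $\nu'_\tau$ be the number of sampled configurations of type $\tau$. Then

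$$(\hat n_\tau-\nu_\tau)^+\le1+(n_\tau-\mathbb E\nu'_\tau)+|\mathbb E\nu'_\tau-\nu'_\tau|+(\nu'_\tau-\nu_\tau).$$

Multiply by $P_\tau$, sum over $\tau$ and take expectations. The first term contributes at most $\epsilon L$, because $1\le\epsilon n_\tau$. The second is the mass deleted in Step 1 and contributes at most $\epsilon L$. By Lemma 3.3(b), the third has expectation at most $\sqrt{Tn_\tau}\le\epsilon n_\tau$, so it contributes at most $\epsilon L$. The fourth contributes at most $3\epsilon L$ by the bounds above. ∎

The next lemma shows that little is lost in Step 3.

**Lemma 4.3.** *After Step 3, item $i$ is in container $c$ with probability at least $(1-3\epsilon)y_{ic}$.*

**Proof.** We have $\sum_cy_{ic}\le1-x(i)\le\Pr(i\notin Y)$. So the step is well defined, and $i$ is sent to $c$ with probability $(1-\epsilon)y_{ic}$. By Lemma 3.3(b), the items fall into groups of size at most $T$ whose destinations are independent. Items that are not busy form singleton groups.

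A container has at most three overload conditions. Each can be written as $\sum_{i\text{ sent to }c}\omega_i>\Omega$, where $\omega_i\in[0,1]$, $\Omega\ge N_0$ and $\sum_i\omega_iy_{ic}\le\Omega$. For a type, take $\Omega=\hat n_\tau$. For a leading knapsack, take $\Omega=N_0$ and $\omega_i=N_0a_i/\alpha_j$ or $\omega_i=N_0v_i/\beta_j$. If $\alpha_j$ or $\beta_j$ is zero, the corresponding overload cannot occur.

Condition on $i$ being sent to $c$. The group of $i$ contributes at most $T\le\epsilon\Omega/2$ to the sum. The other groups are unaffected by the conditioning, and their total has mean at most $(1-\epsilon)\Omega$ and variance at most $T\Omega$. By Chebyshev's inequality, each overload condition holds with probability at most $4T/(\epsilon^2\Omega)\le\epsilon/3$.

Finally, a busy item packed in Step 2 lies in $Y$ and is never sent. Any other item is packed in Step 2 with probability at most $\eta$, independently of its destination. So the required probability is at least $((1-\epsilon)^2-\eta)y_{ic}\ge(1-3\epsilon)y_{ic}$. ∎

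We now place the contents of the types without violating any constraint.

**Lemma 4.4.** *For every outcome of Steps 1–3, Step 4 can be completed in polynomial time so that every knapsack satisfies (2.1), discarding profit at most $\sum_\tau P_\tau(\hat n_\tau-\nu_\tau)^+$.*

**Proof.** The leading knapsacks are feasible by (4.1). For each scale $t$ we form a *pool* of items with $w_t(i)\le\delta^2$, which will go into the spare knapsacks. The contents of all rare types of scale $t$ go into this pool. There are $k^2$ types of that scale, so these items have total weight at most $2k^2N_0$.

*Splitting a common type.* Let $S$ be the contents of a common type $\tau$. Take a vertex of the nonempty polytope

$$\Big\{\zeta\in[0,1]^S:\ \sum_i\zeta_i\,\omega_\tau(i)=\omega_\tau(S)/\hat n_\tau\Big\}.$$

At most three of its coordinates are fractional, and we put those items in the pool. The items with $\zeta_i=1$ form a *part*, whose vector is at most $(1,1,1)$. The remaining items have total at most $\hat n_\tau-1$ in each coordinate. Repeat with $\hat n_\tau-1$ in place of $\hat n_\tau$, and let the last part take all that remains.

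This gives $\hat n_\tau$ parts. Since profits are positive, an item with $p_i\ge P_\tau$ is alone in its part, and we move it to the pool. Every part now has profit at most $P_\tau$, and at most $4\hat n_\tau$ items have gone to the pool.

Give the parts to distinct survivors of type $\tau$, and discard any parts left over. This discards profit at most $P_\tau(\hat n_\tau-\nu_\tau)^+$.

*Trimming.* Let $\gamma$ be a survivor of type $\tau$ and scale $t$. Let $j$ be its original knapsack, and write $j'=j'_\gamma$ and $H'=H'_\gamma$. Inequality (4.2) is preserved by removing items and by substituting resources that serve the slots. By Lemma 2.1,

$$a(H')+\alpha_\tau^-+z_{j'}\sqrt{v(H')+\beta_\tau^-}\le B_{j'}.$$

In particular, $H'$ fits $j'$. If $\gamma$ receives a part $F$, then

$$g_{j'}(H'\cup F)\le B_{j'}+\delta^2t+\kappa\delta t\le B_{j'}+2\kappa\delta t.$$

Substituting only the items in (4.2) gives $\lambda_\gamma(v(H')+\beta_\tau^-)\le B_j\le t$. As $\lambda_\gamma\ge1/(2t)$, we get $v(H'\cup F)\le4t^2$. So removing an item $i$ from any subset of $H'\cup F$ lowers $g_{j'}$ by at least $a_i+v_i/(4t)\ge t\,w_t(i)/4$.

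Move items from $F$ to the pool, one at a time, until $H'\cup F$ fits $j'$, and put the rest of $F$ into $j'$. The weight moved is at most $8\kappa\delta+\delta^2\le9\kappa\delta$.

*Packing the pools.* Let $m_t$ be the number of ordinary knapsacks of scale $t$. Over the common types of that scale, $\sum_\tau\hat n_\tau\le2\sum_\tau n_\tau\le2m_t$. So the pool of scale $t$ has $w_t$-weight at most

$$2m_t(4\delta^2+9\kappa\delta)+2k^2N_0\le26\kappa\delta m_t+2k^2N_0.$$

For each ordinary $j$ of scale $t$, take items from this pool until their weight reaches $26\kappa\delta$ or the pool is empty. This share weighs at most $27\kappa\delta$. Put it into the last spare knapsack before $j$, whose capacity $B$ exceeds $t/2$. Then $w_B\le4w_t$, and each spare knapsack receives at most $1/\epsilon$ shares.

Each pool has weight at most $2k^2N_0$ left. Let $t^*$ be the largest scale. Since $w_{t^*}\le(t/t^*)w_t$, the leftovers of all scales have total $w_{t^*}$-weight at most $4k^2N_0$. Divide them greedily into at most $4k^3N_0=\epsilon J$ shares, each of $w_{t^*}$-weight at most $2\delta^2$. Give these shares to distinct spare knapsacks among the first $J$. There are $\epsilon J$ such knapsacks, and their capacities exceed $t^*/2$.

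A spare knapsack of capacity $B$ now holds a set $S$ with

$$w_B(S)\le108\kappa\delta/\epsilon+8\delta^2\le\frac1{4\kappa^2}.$$

Hence $a(S)+\kappa\sqrt{v(S)}\le B/4+B/2$, and $S$ fits. ∎

**Theorem 4.5.** *Fix an integer $\kappa\ge1$ and $\epsilon'>0$. Consider the chance-constrained multiple knapsack problem with independent normal sizes of nonnegative mean, any number of knapsacks, arbitrary capacities, and quantiles satisfying (1.2). There is a randomized algorithm with expected polynomial running time that always returns a packing that satisfies every constraint (1.1) and has profit at least $(1-\epsilon')\,\mathrm{OPT}$.*

**Proof.** Choose $\epsilon\le\epsilon'/35$ with $1/\epsilon\ge36$ an integer. Solve (4.3) for every guess and keep the best. By Lemma 4.4, Algorithm $\mathcal R$ always returns a feasible packing. By Lemmas 4.2–4.4, its profit $\Pi$ satisfies

$$\mathbb E\,\Pi\ge p(G)+(L_H-5\epsilon L)+(1-3\epsilon)\sum_{i,c}p_iy_{ic}-6\epsilon L\ge(1-14\epsilon)L.$$

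Lemma 4.1 gives $\Pi\le\mathrm{OPT}\le(1+4\epsilon)L$. Markov's inequality, applied to $(1+4\epsilon)L-\Pi$, shows that $\Pi\ge(1-32\epsilon)L$ with probability at least $1/2$. Repeat $\mathcal R$ until this happens. The expected number of rounds is at most two, and the final profit is at least $(1-35\epsilon)\,\mathrm{OPT}$.

There are polynomially many guesses. For each guess there are $|\Gamma|\le mk^2(n+1)^k$ configurations and at most $(n+m+1)^T$ distributions $\pi_Q$, each on at most $(|\Gamma|+1)^T$ families. All coefficients have polynomial length, so each program is solved in polynomial time. Each round of $\mathcal R$ takes expected polynomial time. ∎

As in the deterministic case, a scheme for multiple knapsack yields one for bin packing.

**Corollary 4.6.** *Consider identical bins with a reliability level above $1/2$, and independent normal items of nonnegative mean that each fit a bin. Let $m^*$ be the least number of bins that hold all the items. For fixed $\epsilon>0$, a feasible packing into at most $(1+3\epsilon)m^*+1$ bins can be found in expected polynomial time.*

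**Proof.** Rescale so that $B=z=1$, and set $p_i=a_i+v_i$. A set that fits has profit at most 1. A set of profit at most $3/4$ fits, because $\sqrt v\le v+1/4$.

Apply Theorem 4.5 with $\epsilon'=\epsilon$ for each $m\le n$, pack the unpacked items by Next Fit, and return the best result. For $m=m^*$, the unpacked profit is at most $\epsilon m^*$. Any two consecutive Next Fit bins hold profit greater than $3/4$, so at most $\frac83\epsilon m^*+1$ extra bins are used. ∎

Normality enters only through (2.1). Theorem 4.5 therefore also applies, under (1.2), to the distributionally robust and Hoeffding-type constraints of that form in [3]. The degree of the polynomial grows very rapidly with $1/\epsilon$ and $\kappa$, so the scheme is of theoretical interest. We leave open whether it can be derandomized, and whether the bound on $\max_jz_j/\min_jz_j$ can be removed.
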